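\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tr}{\operatorname{Trace}}
\newcommand{\ov}[1]{\overline{#1}}

\title{A Short Proof of the Complex to Rational Criterion\\ for Fast Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some fast matrix multiplication schemes have complex coefficients that a change of basis can remove.
Moran, Schwartz, and Yuan (2026) gave an algorithm for finding such a change of basis over a quadratic extension $\F[\sqrt d]$ of a field $\F$ of characteristic $0$.
They proved it correct when the solutions of three auxiliary matrix systems are unique up to scalars.
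We give a short, self-contained proof of their result under the same hypotheses.
We express rationality of the output as an equation on the terms of the input scheme.
The change of basis does not occur in this equation, and the scalars cancel from it.
A classical formula then supplies the change of basis.

The same equation gives a necessary and sufficient condition that does not assume uniqueness.
With a further argument, we show how to decide this condition for every scheme over $\Q[\sqrt d]$.
\end{abstract}

\section{Introduction}
\subsection{Background}
Since the work of Strassen~\cite{Strassen}, practical fast matrix multiplication has been built from small bilinear schemes applied recursively.
The number of products in a scheme determines the exponent, and its coefficients determine where it can be used and at what cost.
Several recent schemes, including those of Kaporin~\cite{Kaporin} and AlphaEvolve~\cite{AE}, have complex coefficients.
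Dumas, Pernet, and Sedoglavic~\cite{DPS} found De Groote actions that make two of the AlphaEvolve schemes rational.

Moran, Schwartz, and Yuan~\cite{MSY} gave a general method for a scheme $\sum_j O_j\otimes P_j\otimes Q_j$ over $\F[\sqrt d]$.
They look for a matrix $S$ with $\ov SS=I$ that intertwines the products $O_jP_jQ_j$ with their conjugates, and likewise for the other two cyclic products.
Their main result has three parts.
These matrices must exist if there is an equivalent scheme over $\F$.
They yield a change of basis that moves the products into $\F$.
If each is unique up to a scalar, this change of basis moves the whole scheme into $\F$ whenever any change of basis does.

The first two parts are instances of Galois descent and of Hilbert's Theorem 90 for matrices, which Glasby and Howlett~\cite{GH} used to write group representations over smaller fields.
The shortest construction we know of takes the change of basis to be $zI+\ov zS$ for a suitable scalar $z$.
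Up to conventions, this formula appears in Horn and Johnson~\cite[Section 4.6]{HJ} over $\C$, and in Pasechnik~\cite[Lemma 4]{Pasechnik} over cyclotomic fields.
The third part is specific to schemes, and we know of no proof other than the one in~\cite{MSY}.

\subsection{Our Contribution}
We prove all three parts, as Theorems~\ref{thm:nec}--\ref{thm:main}, numbered as in~\cite{MSY}.
The proof in~\cite{MSY} counts the dimension of the fixed space of an anti-linear involution.
It then compares the computed change of basis with one that is assumed to work.
This takes a lemma on independence of the chosen basis, and a second descent to absorb the scalar in $S$.
Substituting the known formula removes the dimension count, but leaves the comparison.

Our proof has no such comparison.
We apply the basic identity of descent to the terms $O_j\otimes P_j\otimes Q_j$, where~\cite{MSY} applies it only to their products.
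It says that the output is over $\F$ exactly when the three matrices $S$, acting together, send each term to its conjugate.
No basis appears in this condition, and scalars act trivially on terms, so the third part follows at once.
The identity and the formula are classical, and we prove both. The simplification lies in using the identity on the terms.

Without the uniqueness assumption, the same argument still gives a necessary and sufficient condition (Theorem~\ref{thm:crit}), although the algorithm of~\cite{MSY} can then fail.
That case is the second open problem of~\cite{MSY}.
We give a decision procedure that covers it for $\F=\Q$ (Theorem~\ref{thm:decide}), with no claim about running time.

\section{Preliminary}
\subsection{Notations}
Let $\F$ be a field of characteristic $0$, and let $\K=\F[\sqrt d]$ be an extension of degree $2$.
The conjugation $\ov{a+b\sqrt d}=a-b\sqrt d$ is an automorphism of $\K$, which we apply entrywise to matrices and tensors.
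A matrix or tensor $v$ is \emph{over $\F$} if its entries lie in $\F$, that is, if $\ov v=v$.
We write $M_{m,n}(\K)$ for the $m\times n$ matrices and $GL_n(\K)$ for the invertible $n\times n$ matrices.

\subsection{The Matrix Multiplication Tensor}
An $\langle m,n,p,r\rangle$ \emph{scheme} over $\K$ is a list of $r$ nonzero \emph{terms}
\[
T_j=O_j\otimes P_j\otimes Q_j\in M_{m,n}(\K)\otimes M_{n,p}(\K)\otimes M_{p,m}(\K)
\]
that satisfy the Brent equations. In trilinear form, these say that
\begin{equation}\label{eq:brent}
\sum_{j=1}^r\tr(O_jU)\tr(P_jV)\tr(Q_jW)=\tr(VUW)
\end{equation}
for all $U,V,W$ of the appropriate sizes.

A term is over $\F$ if and only if it can be written with all three factors over $\F$.
Indeed, move scalars into $Q_j$ so that $O_j$ and $P_j$ each have an entry $1$, and let $q$ be a nonzero entry of $Q_j$. Then $Q_j$, $qO_j$ and $qP_j$ are slices of $T_j$.
So this is the notion of being in $\F$ up to a scalar used in~\cite[Lemma 4]{MSY}: the factors are multiples of matrices over $\F$, by three scalars whose product is in $\F$.

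\subsection{De Groote Action}
An element $g=(X,Y,Z)$ of the group $G=GL_m(\K)\times GL_n(\K)\times GL_p(\K)$ acts by
\[
g\cdot(O\otimes P\otimes Q)=XOY^{-1}\otimes YPZ^{-1}\otimes ZQX^{-1},
\]
and takes schemes to schemes~\cite{Groote}.
Since $\frac\alpha\beta\cdot\frac\beta\gamma\cdot\frac\gamma\alpha=1$ for nonzero $\alpha,\beta,\gamma\in\K$,
\begin{equation}\label{eq:scalar}
(\alpha X,\beta Y,\gamma Z)\cdot T_j=(X,Y,Z)\cdot T_j .
\end{equation}

We say that $g$ \emph{moves the scheme into $\F$} if every $g\cdot T_j$ is over $\F$.
If some $g\in G$ does so, the scheme \emph{has an $\F$-form}.
As in~\cite{MSY}, the entries of $g$ lie in $\K$.
The remaining De Groote actions, cyclic shift and transposition, normalize the action of $G$ and do not change whether a term is over $\F$. Allowing them therefore gives the same notion.

\section{Results}
Section~\ref{sec:main} contains the complete proof of the main result of~\cite{MSY}.
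Section~\ref{sec:general} goes beyond that result and is not needed for it.

\subsection{Rational De Groote Equivalent Point}\label{sec:main}
A \emph{solution} for a family $(M_j)$ of square matrices over $\K$ is a matrix $S$ over $\K$ with
\[
\ov SS=I,\qquad SM_j=\ov{M_j}S\quad\text{for all }j.
\]
The \emph{three families} of a scheme are $(O_jP_jQ_j)_j$, $(P_jQ_jO_j)_j$ and $(Q_jO_jP_j)_j$.

The first lemma applies both to $G$ acting on terms and to invertible matrices acting on square matrices by $X\cdot M=XMX^{-1}$.

\begin{lemma}\label{lem:id}
Let $s=\ov g^{\,-1}g$. Then $\ov ss=1$, and $g\cdot v$ is over $\F$ if and only if $s\cdot v=\ov v$.
\end{lemma}
\begin{proof}
We have $\ov s=g^{-1}\ov g=s^{-1}$.
Also, $g\cdot v$ is over $\F$ if and only if $g\cdot v=\ov g\cdot\ov v$. Apply $\ov g^{\,-1}$ to both sides.
\end{proof}

\begin{theorem}\label{thm:nec}
If $g$ moves a scheme into $\F$, then the components of $\ov g^{\,-1}g$ are solutions for its three families.
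In particular, if one family has no solution, the scheme has no $\F$-form.
\end{theorem}
\begin{proof}
Let $g=(X,Y,Z)$. The matrix $X(O_jP_jQ_j)X^{-1}$ is the product of the factors of $g\cdot T_j$, so it is over $\F$.
By Lemma~\ref{lem:id}, $\ov X^{-1}X$ is a solution. The same holds for $Y$ and $Z$.
\end{proof}

\begin{theorem}\label{thm:suf}
If a family $(M_j)$ has a solution $S$, then there is an invertible $X$ over $\K$ such that every $XM_jX^{-1}$ is over $\F$.
\end{theorem}

We take $X$ from the formula of~\cite{HJ,Pasechnik}. Part (b) below is included only to cover every choice of $X$ that the algorithm of~\cite{MSY} allows.

\begin{lemma}\label{lem:X}
Let $S\in GL_N(\K)$ satisfy $\ov SS=I$. Each of the following matrices $X$ is invertible and satisfies $\ov X^{-1}X=S$:
\begin{enumerate}
\item[(a)] $X_t=(t+\sqrt d)I+(t-\sqrt d)S$, for at least one $t\in\{0,1,\dots,N\}$;
\item[(b)] any matrix whose rows form an $\F$-basis of $\{x\in\K^N:\ov xS=x\}$.
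\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $t\in\F$ we have $\ov{X_t}S=(t-\sqrt d)S+(t+\sqrt d)I=X_t$.
The polynomial $\det X_t$ has degree at most $N$ and is nonzero at $t=\sqrt d$, so one of $0,\dots,N$ is not a root.

(b) For this $t$, the equation $\ov xS=x$ says that $xX_t^{-1}$ is over $\F$.
Hence $X=RX_t$ with $R\in GL_N(\F)$, and $R$ cancels in $\ov X^{-1}X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Take any $X$ from Lemma~\ref{lem:X}, and apply Lemma~\ref{lem:id} to each $M_j$.
\end{proof}

These steps form Algorithm~\ref{alg}. With choice (b) in Step 2, it is the algorithm of~\cite{MSY}.

\begin{algorithm}[ht!]
\caption{Compute a change of basis for a scheme over $\F[\sqrt d]$}\label{alg}
\textbf{Input:} A scheme $T_1,\dots,T_r$ over $\K$.
\begin{enumerate}
\item Find solutions $s=(S_1,S_2,S_3)$ for the three families. If a family has none, report that there is no $\F$-form.
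\item Apply Lemma~\ref{lem:X} to $S_1,S_2,S_3$, and output the resulting $g\in G$, for which $\ov g^{\,-1}g=s$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that each of the three families has a solution, unique up to a scalar $\alpha$ with $\alpha\ov\alpha=1$.
For any $s$ and $g$ computed by Algorithm~\ref{alg}, the following are equivalent:
\begin{enumerate}
\item[(i)] the scheme has an $\F$-form;
\item[(ii)] $s\cdot T_j=\ov{T_j}$ for all $j$;
\item[(iii)] $g$ moves the scheme into $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $h$ moves the scheme into $\F$.
By Theorem~\ref{thm:nec} and uniqueness, the components of $s$ are scalar multiples of those of $\ov h^{\,-1}h$.
By~\eqref{eq:scalar} and Lemma~\ref{lem:id},
\[
s\cdot T_j=(\ov h^{\,-1}h)\cdot T_j=\ov{T_j}.
\]
Thus (i) implies (ii). By Lemma~\ref{lem:id}, (ii) implies (iii), and (iii) implies (i) by definition.
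\end{proof}

This completes the proof of the main result of~\cite{MSY}.
Condition (ii) also shows that, under uniqueness, existence can be decided before any change of basis is computed.

\subsection{Schemes Without Uniqueness}\label{sec:general}
The two lemmas give a criterion for every scheme.

\begin{theorem}\label{thm:crit}
A scheme over $\K$ has an $\F$-form if and only if some $s\in G$ satisfies
\begin{equation}\label{eq:crit}
\ov ss=1,\qquad s\cdot T_j=\ov{T_j}\quad\text{for all }j.
\end{equation}
In that case, Lemma~\ref{lem:X} applied to $s$ gives a $g$ that moves the scheme into $\F$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:id} and~\ref{lem:X}, the elements with $\ov ss=1$ are exactly those of the form $\ov g^{\,-1}g$. Apply Lemma~\ref{lem:id} to each $T_j$.
\end{proof}

Without uniqueness, Step 1 may pick an $s$ that violates~\eqref{eq:crit}, even for a scheme that is already over $\F$.
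For example, let $\mathcal B=\{I,D,J,DJ\}$, where
\[
D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Since $\sum_{A\in\mathcal B}\tr(AU)A^{-1}=2U$, the $16$ terms $\frac14A\otimes B\otimes(AB)^{-1}$ with $A,B\in\mathcal B$ satisfy~\eqref{eq:brent}.
Every matrix in the three families is $I/4$, so every $g\in G$ is a possible output.
The output with $X=\left[\begin{smallmatrix}1&\sqrt d\\0&1\end{smallmatrix}\right]$ and $Y=Z=I$ produces the term $\frac14X\otimes I\otimes X^{-1}$, which is not over $\F$.

We can instead solve~\eqref{eq:crit} directly.
The related problem of testing two given schemes for equivalence is studied by Berger et al.~\cite{Berger}. Here we must also control $\ov ss$.

\begin{theorem}\label{thm:decide}
There is an algorithm that decides whether a given scheme over $\Q[\sqrt d]$ has a $\Q$-form, and constructs one if it does.
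\end{theorem}

Let $L=(O_j,P_j,Q_j)_j$ be the list of all $3r$ factors.
The group $G$ acts on such lists factor by factor.
For $\lambda=(a_j,b_j,c_j)_j\in(\K^\times)^{3r}$, write $\lambda L=(a_jO_j,b_jP_j,c_jQ_j)_j$. This scaling commutes with the action of $G$.
Put $\tau_{ijk}=\tr(O_iP_jQ_k)$.
We need one lemma, a form of De Groote's isotropy theorem~\cite{Groote}; see also~\cite[Proposition 13]{Burichenko}.

\begin{lemma}\label{lem:iso}
If $\zeta=(a_j,b_j,c_j)_j\in(\K^\times)^{3r}$ satisfies $a_ib_jc_k=1$ whenever $\tau_{ijk}\ne0$, then $\zeta L=h\cdot L$ for some $h\in G$.
\end{lemma}
\begin{proof}
By~\eqref{eq:brent}, only $U=0$ has $\tr(O_jU)=0$ for all $j$. So the $O_j$ span $M_{m,n}(\K)$, and likewise the $P_j$ and the $Q_j$ span their spaces.
The lists $L$ and $\zeta L$ have the same traces $\tau_{ijk}$.
Hence, if $\sum_ix_iO_i=0$, then $\sum_ix_ia_iO_i$ has trace zero against every $P_jQ_k$, and so vanishes.
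Thus $O_i\mapsto a_iO_i$ extends to a linear bijection $\varphi$.
In the same way $P_j\mapsto b_jP_j$ and $Q_k\mapsto c_kQ_k$ extend to linear bijections $\psi$ and $\chi$, and
\begin{equation}\label{eq:tr}
\tr\bigl(\varphi(A)\psi(B)\chi(C)\bigr)=\tr(ABC)\quad\text{for all }A,B,C.
\end{equation}
So $\varphi(A)\psi(B)=\theta(AB)$, where $\theta$ is the inverse of the adjoint of $\chi$ under the trace pairing.

Fix a nonzero column $e\in\K^m$ and a nonzero row $f\in\K^p$. Choose a row $u$ and a column $w$ with $u\,\theta(ef)\,w=1$.
Define matrices $X,Y,Y',Z'$ by their action on columns $x$ and rows $y$ of the appropriate lengths:
\[
Xx=\theta(xf)w,\qquad Yx=\psi(xf)w,\qquad yY'=u\varphi(ey),\qquad yZ'=u\theta(ey).
\]
The identity $\varphi(A)\psi(B)=\theta(AB)$ gives $\varphi(A)Y=XA$, $Y'\psi(B)=BZ'$ and $Y'Y=I$.
Thus $\varphi(A)=XAY^{-1}$ and $\psi(B)=YBZ'$, and $X,Z'$ are invertible because $\varphi,\psi$ are onto.
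With $Z=(Z')^{-1}$, equation~\eqref{eq:tr} gives $\chi(C)=ZCX^{-1}$. Take $h=(X,Y,Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
The equations $s\cdot T_j=\ov{T_j}$ hold if and only if $s\cdot L=\lambda\ov L$ for some $\lambda=(a_j,b_j,c_j)_j$ with all $a_jb_jc_j=1$.
For fixed $\lambda$, this is the linear system
\begin{equation}\label{eq:lin}
S_1O_j=a_j\ov{O_j}S_2,\qquad S_2P_j=b_j\ov{P_j}S_3,\qquad S_3Q_j=c_j\ov{Q_j}S_1\qquad(1\le j\le r).
\end{equation}
Since $G$ preserves the traces $\tau_{ijk}$, such a $\lambda$ satisfies
\begin{equation}\label{eq:mon}
a_jb_jc_j=1\ \text{ for all }j,\qquad a_ib_jc_k=\tau_{ijk}/\ov{\tau_{ijk}}\ \text{ whenever }\tau_{ijk}\neq0.
\end{equation}
Put the integer matrix of exponents of~\eqref{eq:mon} in Smith normal form.
This gives an invertible monomial change of coordinates $\lambda\leftrightarrow\mu$ on $(\K^\times)^{3r}$.
In the new coordinates, \eqref{eq:mon} is equivalent to equations $\mu_\ell^{e_\ell}=\gamma_\ell$ with $e_\ell>0$ for $\ell\le\rho$, together with equations that contain no unknowns. Here $\rho$ is the rank of the exponent matrix.
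Call $\lambda$ a \emph{candidate} if it satisfies~\eqref{eq:mon} and has $\mu_\ell=1$ for all $\ell>\rho$.
There are finitely many candidates, and extracting roots in $\K$ lists them.

We claim that it suffices to try the candidates.
Let $s$ satisfy~\eqref{eq:crit}, with $s\cdot L=\lambda\ov L$.
Then $L=\ov ss\cdot L=\lambda\ov\lambda L$, so $\lambda\ov\lambda=1$ and every $\mu_\ell\ov{\mu_\ell}=1$.
For $\ell>\rho$, use Lemma~\ref{lem:X} with $N=1$ to write $\mu_\ell^{-1}=z_\ell/\ov{z_\ell}$. For $\ell\le\rho$, put $z_\ell=1$.
The point $\zeta$ with new coordinates $(z_\ell)$ satisfies~\eqref{eq:mon} with all right sides replaced by $1$.
So Lemma~\ref{lem:iso} gives $h$ with $h\cdot L=\zeta L$.
Then $s'=\ov h^{\,-1}sh$ satisfies
\[
\ov{s'}s'=1,\qquad s'\cdot L=(\lambda\zeta/\ov\zeta)\,\ov L,
\]
and $\lambda\zeta/\ov\zeta$ is a candidate. This proves the claim.

Now fix a candidate, and suppose that some $s\in G$ satisfies~\eqref{eq:lin}.
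For any other triple $(S_1',S_2',S_3')$ satisfying~\eqref{eq:lin}, the matrices $D_i=S_i^{-1}S_i'$ obey $D_1O_j=O_jD_2$ and $D_2P_j=P_jD_3$.
As the $O_j$ and the $P_j$ span, the $D_i$ are scalar matrices with a common scalar.
We may therefore discard the candidate unless the null space of~\eqref{eq:lin} is a line $\K s_0$ with $\ov{s_0}s_0=(\kappa I,\kappa I,\kappa I)$ for some $\kappa\in\F^\times$.
In that case, $s=(x+y\sqrt d)s_0$ with $x,y\in\F$ satisfies~\eqref{eq:crit} exactly when $x^2-dy^2=1/\kappa$.

For $\F=\Q$, there are standard algorithms for finding the roots of a polynomial in a number field~\cite{Cohen}, and for finding a rational point on a conic or showing that there is none~\cite{CR}.
So we can find an $s$ satisfying~\eqref{eq:crit} or show that none exists. Theorem~\ref{thm:crit} finishes the proof.
\end{proof}

\section{Applications}
We illustrate Algorithm~\ref{alg} on the $\langle4,4,4,48\rangle$ scheme over $\Q[i]$ from~\cite{AE}.
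We take the result of Step 1 from~\cite[Section 4]{MSY} and have not recomputed it.
The solutions reported there, unique up to scalars, are
\[
S_1=\begin{bmatrix}0&0&0&1\\0&0&i&0\\0&i&0&0\\1&0&0&0\end{bmatrix},\qquad
S_2=\operatorname{diag}(-1,-1,-1,1),\qquad S_3=I.
\]
Lemma~\ref{lem:X}(a), with $t=2,1,1$ respectively, gives
\[
X=\begin{bmatrix}2+i&0&0&2-i\\0&2+i&1+2i&0\\0&1+2i&2+i&0\\2-i&0&0&2+i\end{bmatrix},\qquad
Y=2\operatorname{diag}(i,i,i,1),\qquad Z=2I,
\]
where $\det X=48i$.
The scheme has a $\Q$-form~\cite{DPS}, so by Theorem~\ref{thm:main} this triple moves it into $\Q$.
As a check, let $x_1,\dots,x_4$ be the rows of the matrix $X$ displayed in~\cite{MSY}.
The rows above are the rational combinations $2x_1+x_4$, $2x_2+x_3$, $x_2+2x_3$ and $2x_1-x_4$, in agreement with the proof of Lemma~\ref{lem:X}(b).

\section{Open Problems}
\begin{enumerate}
\item We give no running time for Theorem~\ref{thm:decide}. What is the complexity of deciding whether a scheme over $\Q[\sqrt d]$ has a $\Q$-form?
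\item Our argument concerns fields. For integer coefficients, \cite{MSY} gives an obstruction in terms of traces and asks for an exact condition. Is there one as simple as~\eqref{eq:crit}?
\end{enumerate}

\end{document}
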